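# Characterizing Over-Smoothing in Lipschitz GNNs using a Bonnet–Myers Theorem for Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph rewiring aims to relieve two weaknesses of message-passing Graph Neural Networks (GNNs) at once: over-squashing and over-smoothing. Spectral arguments suggest that these aims conflict, while curvature arguments suggest that they do not. We study the model in which the curvature arguments are made, namely mean aggregation with maps that are 1-Lipschitz in an arbitrary norm. The slowest rate of smoothing in this model is exactly $1-\kappa^*$, where $\kappa^*$ is the supremum of the Ollivier-Ricci curvature over all metrics on the vertex set. Our main result is that every connected graph with $n$ vertices and maximum degree $\Delta$ satisfies
$$\kappa^*\le \frac{8\log(\Delta+1)}{\log n}.$$
Hence no family of growing bounded-degree graphs, however well it expands, forces all such networks to over-smooth at a size-independent rate. The bound follows from a general inequality: a finite, stationary, reversible Markov chain with curvature $\kappa$ in *some* metric satisfies $I(U_0;U_t)\le 18(1-\kappa)^tH(U_0)$. We construct expanders that attain the bound on $\kappa^*$ up to a constant factor. We also show that $\kappa^*=n^{-1/2+o(1)}$ on random regular graphs of fixed degree. The slowly smoothing networks that we construct use the maximum norm.

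## 1 Introduction

Message-passing GNNs compute node representations by repeatedly aggregating over neighborhoods. Two effects limit what they gain from depth. Information from distant nodes is lost at bottlenecks (*over-squashing*, Alon and Yahav, 2021), and repeated averaging makes the representations of different nodes alike (*over-smoothing*, Li et al., 2018).

It is not obvious that one graph can avoid both effects. Removing bottlenecks enlarges the spectral gap, and a large spectral gap contracts features in the Euclidean norm. This has been described as a trade-off (Karhadkar et al., 2023; Giraldo et al., 2023). Curvature-based rewiring rests on a different view, in which over-smoothing is caused by neighborhoods that are rich in short cycles. Following Nguyen et al. (2023), Fesser and Weber (2023) show that sufficiently high augmented Forman-Ricci curvature (AFRC) on a regular graph gives
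$$\sum_{(u,v)\in E}|\mathbf X_u^k-\mathbf X_v^k|\le C_1e^{-C_2k}\tag{1.1}$$
for mean-aggregation networks with controlled Lipschitz constants. Unlike the spectral argument, their proof works in every norm.

This is a sufficient condition, and it leaves the converse open. Which graphs force (1.1) on all Lipschitz networks? In particular, can a sparse graph acquire this property once rewiring has removed its bottlenecks?

We first show that (1.1) is equivalent to positive Ollivier-Ricci curvature, provided that the metric on the vertices may be chosen freely. The difficulty lies in this freedom. For the hop metric, the Bonnet–Myers theorem says that a positively curved graph of bounded degree is small. An arbitrary metric can involve any number of scales and need not resemble the graph, so a bound on its diameter says nothing about the number of vertices. We prove that the graph must be small nonetheless. The proof is information-theoretic and depends on reversibility, without which the statement is false. Table 1 summarizes the consequences.

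| Connected graphs on $n$ vertices | Spectral gap | Forced smoothing rate $\kappa^*$ |
|---|---|---|
| Maximum degree $\Delta$ (Thm. 4.2) | arbitrary | $\le 8\log(\Delta+1)/\log n$ |
| A family of $d$-regular expanders (Thm. 4.4) | $\ge 1/16$ | $\ge \log(d+1)/(48\log n)$ |
| $d$-regular, $d\ge3$, girth $>2R+2$ (Thm. 5.1) | arbitrary | $\le 4(d-1)^{-R/2}$ |
| Random $d$-regular, fixed $d\ge 3$ (Thm. 5.2) | $\Theta(1)$ | $n^{-1/2+o(1)}$ |

*Table 1: The spectral gap is the rate of smoothing forced in the Euclidean norm, and $\kappa^*$ is the rate forced in every norm. The last row holds with high probability.*

**Related Work.** Spectral bounds on over-smoothing go back to Oono and Suzuki (2020) and Cai and Wang (2020). Large weights can counteract them (Epping et al., 2024), whereas we fix the Lipschitz constants at one. Curvature-based rewiring was introduced by Topping et al. (2022); see Attali et al. (2026) for a survey.

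Iterated transport distances are known to control message passing (Chen et al., 2022; Böker et al., 2023). Passing between couplings and contracted metrics is a familiar part of path coupling (Bubley and Dyer, 1997; Bordewich et al., 2006). Theorem 3.1 combines these two ideas. Examples in which Markovian couplings are slower than mixing were given by Burdzy and Kendall (2000) and Kumar and Ramesh (2001). Our results show that such couplings miss the spectral rate on *every* large bounded-degree expander.

Ollivier (2009) proved the discrete Bonnet–Myers theorem, and Salez (2022) showed that large bounded-degree expanders cannot have non-negative curvature in the hop metric. Ollivier (2010) asked whether positive curvature implies some form of entropy decay. A conjecture of Peres and Tetali in this direction (see Eldan et al., 2017) fails for general reversible chains (Münch, 2023). The closest result to ours is due to Caputo, Münch and Salez (2025). They prove entropy contraction at rate $1-\kappa$ from every initial law, under the additional assumption of non-negative sectional curvature, that is, a coupling that never increases distances. Theorem 4.1 needs no such assumption, and it averages over the starting point. To our knowledge, neither this theorem nor a Bonnet–Myers bound on the number of vertices for arbitrary metrics was previously known.

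**Contributions.**

- We identify the exact rate of smoothing that a graph forces on non-expansive mean-aggregation networks. On regular graphs we bound it on both sides by AFRC (Section 3).
- We prove that curvature in any metric makes the mutual information of a reversible chain decay. This gives a Bonnet–Myers theorem that is sharp up to a constant, and an average-start mixing bound that does not involve the diameter of the metric (Section 4).
- We show that regular graphs without short cycles admit slowly smoothing networks of logarithmic width. We also determine the smoothing depth of random regular graphs up to a factor $n^{o(1)}$ (Section 5).

## 2 Background and Notation

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices. We write $\operatorname{dist}$ for the hop distance and $\tilde{\mathcal N}_u$ for the set consisting of $u$ and its neighbors. Logarithms are natural unless a base is shown.

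### 2.1 Message-Passing Graph Neural Networks

We consider layers of the form
$$\mathbf X_u^{k+1}=\phi_k\Big(\sum_{p}P(u,p)\,\psi_k(\mathbf X_p^k)\Big),\qquad P(u,p)=\frac{\mathbf 1[p\in\tilde{\mathcal N}_u]}{\deg(u)+1},$$
with features in finite-dimensional normed spaces. A network, together with its input, is *non-expansive* if all $\phi_k$ and $\psi_k$ are 1-Lipschitz and $|\mathbf X_u^0-\mathbf X_v^0|\le1$ for all $u,v$. Allowing Lipschitz constants $L$ and $M$ would multiply our bounds at depth $k$ by $(LM)^k$.

The matrix $P$ is reversible with respect to $\pi(u)=(\deg(u)+1)/N$, where $N=2|E|+n$.

### 2.2 Discrete Ricci Curvature on Graphs

For a transition matrix $P$ and a function $c$ on $V\times V$, let
$$(Tc)(u,v)=\min_\Gamma\sum_{p,q}\Gamma(p,q)\,c(p,q),$$
where $\Gamma$ ranges over couplings of $P(u,\cdot)$ and $P(v,\cdot)$. The map $T$ is monotone, continuous and positively homogeneous. If $\rho$ is a pseudometric, then so is $T\rho$. In that case, Kantorovich duality states that $T\rho(u,v)$ is the maximum of $Pf(u)-Pf(v)$ over functions $f$ that are 1-Lipschitz for $\rho$.

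The *Ollivier-Ricci curvature* of a metric $\rho$, and its supremum over all metrics on $V$, are
$$\kappa_\rho=\min_{u\ne v}\Big(1-\frac{T\rho(u,v)}{\rho(u,v)}\Big),\qquad \kappa^*=\sup_\rho\kappa_\rho .$$
The discrete metric $\rho_0(u,v)=\mathbf 1[u\ne v]$ shows that $\kappa^*\in[0,1]$.

We put $\rho_k=T^k\rho_0$. By dynamic programming, $\rho_k(u,v)$ is the smallest probability that walks from $u$ and $v$ are apart at time $k$, over all *Markovian* couplings. These are the couplings that are built one step at a time.

The augmented Forman-Ricci curvatures of an edge are
$$\mathcal{AF}_3(u,v)=4-\deg(u)-\deg(v)+3\triangle(u,v),\qquad \mathcal{AF}_4(u,v)=\mathcal{AF}_3(u,v)+2\square(u,v).$$
Here $\triangle$ and $\square$ count the triangles and the (not necessarily induced) quadrangles through the edge.

### 2.3 Over-squashing and Over-smoothing

**Over-squashing.** Let $\lambda$ be the largest absolute value of a non-trivial eigenvalue of $P$. We use the gap $1-\lambda$ to measure the absence of bottlenecks, and call a family with gap bounded below a family of *expanders*.

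**Over-smoothing.** Let $S_k$ be the supremum of $\max_{u,v}|\mathbf X_u^k-\mathbf X_v^k|$ over all non-expansive networks on $G$. The edge sum in (1.1) lies between this maximum and $|E|$ times it, so both decay at the same exponential rate.

If only Euclidean norms are allowed, the slowest rate is $\lambda$. Indeed, the quantity $\sum_{u,v}\pi(u)\pi(v)|\mathbf X_u-\mathbf X_v|^2$ does not grow under 1-Lipschitz maps, and $P$ multiplies it by at most $\lambda^2$. An eigenvector gives equality.

## 3 Characterizing Over-smoothing with $\kappa^*$

Once every norm is allowed, curvature replaces the spectrum.

**Theorem 3.1.**

(a) Every non-expansive network satisfies $|\mathbf X_u^k-\mathbf X_v^k|\le\rho_k(u,v)$. There is one network that attains equality for all $u,v,k$. It has width $n^2$, the maximum norm, identity messages and piecewise linear updates.

(b) We have $S_k\ge(1-\kappa^*)^k$ for every $k\ge1$, and $\lim_{k\to\infty} S_k^{1/k}=1-\kappa^*$.

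For the proof, see Appendix A.1.1. Any estimate (1.1) that holds for all non-expansive networks must therefore have $e^{-C_2}\ge1-\kappa^*$. On regular graphs, the two augmentations bound $\kappa^*$ from opposite sides.

**Proposition 3.2.** If $G$ is $d$-regular, then
$$\frac{\min_e\mathcal{AF}_3(e)}{d+1}\le\kappa^*\le\frac{2d+\max_e\mathcal{AF}_4(e)}{2(d+1)}.$$

The lower bound is the triangle estimate of Jost and Liu (2014), adapted to $P$. The upper bound is a converse: if $\mathcal{AF}_4$ is everywhere close to its minimum $4-2d$ and $d$ is large, little smoothing is forced. The proof is in Appendix A.1.2.

## 4 Over-smoothing on Sparse Graphs

### 4.1 Curvature and the Decay of Information

Our main tool applies to all reversible chains, including those given by reweighted graphs. We write $H$ for Shannon entropy and $I$ for mutual information.

**Theorem 4.1.** Let $P$ be a transition matrix on a finite set $V$, reversible with respect to a law $\pi$ of full support. Let $(U_t)$ be the chain started from $\pi$. Suppose that some metric $\rho$ on $V$ has $\kappa_\rho\ge\kappa>0$. Then for all $t\ge1$,
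$$I(U_0;U_t)\le18\,(1-\kappa)^t\,H(\pi).\tag{4.1}$$
In particular,
$$\kappa\,H(\pi)\le7\,H(U_1\mid U_0).\tag{4.2}$$

The metric does not appear in either conclusion. The proof, in Appendix A.1.3, considers two parties who hold $U_0$ and $U_t$. They take turns announcing noisy versions of their states, at finer and finer scales of $\rho$. By contraction, each announcement says little about the state of the other party, whose position is already known at a comparable scale. Reversibility makes this true in both directions. At the end both states are known, so these small amounts add up to all of $I(U_0;U_t)$.

Reversibility cannot be dropped. Consider the chain on $\{0,1\}^m$ that deletes the last bit and prepends a fresh one. It has curvature at least $1/2$ in the metric $2^{-i}$, where $i$ is the first position of disagreement. Yet $H(\pi)=m\log2$ and $H(U_1\mid U_0)=\log 2$.

### 4.2 A Bonnet–Myers Theorem for Arbitrary Metrics

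**Theorem 4.2.** Every connected graph with maximum degree $\Delta$ satisfies
$$\kappa^*\le\frac{8\sum_u\pi(u)\log(\deg(u)+1)}{\log N}\le\frac{8\log(\Delta+1)}{\log n}.$$
Consequently, if $n>(\Delta+1)^8$, the network of Theorem 3.1(a) satisfies, at every depth $k$,
$$\sum_{(u,v)\in E}|\mathbf X_u^k-\mathbf X_v^k|\ge\Big(1-\frac{8\log(\Delta+1)}{\log n}\Big)^k .$$
With $s=\lceil(\log N)/(1-\lambda)\rceil$, it also satisfies
$$\sum_{u,v}\pi(u)\pi(v)\,|\mathbf X_u^k-\mathbf X_v^k|\ge\tfrac14(1-\kappa^*)^{k+s}.$$

For the proof, see Appendix A.1.4. To read the last bound, take bounded-degree expanders and depth $k=K\log n$ for a large constant $K$. In every Euclidean non-expansive network, all feature differences are by then polynomially small in $n$. In the network of Theorem 3.1, the average difference is still bounded below by a constant.

Theorem 4.1 also strengthens the path coupling method. Contraction of a metric normally gives a mixing time of order $\kappa^{-1}\log(\max\rho/\min\rho)$, or $\kappa^{-1}\log(1/\min\pi)$ through the spectral gap. Since $I(U_0;U_t)$ is the average relative entropy of $P^t(u,\cdot)$ with respect to $\pi$, Pinsker's inequality turns (4.1) into the following.

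**Corollary 4.3.** Under the assumptions of Theorem 4.1,
$$\sum_u\pi(u)\,\|P^t(u,\cdot)-\pi\|_{\rm TV}^2\le9e^{-\kappa t}H(\pi).$$
Thus the chain mixes from an average starting point within $\kappa^{-1}(\log\log|V|+O(1))$ steps. For a vertex-transitive chain, this holds from every starting point.

Averaging is necessary in general. Consider the walk on $\{0,\dots,m\}$ that moves down with probability $4/5$ and up otherwise, holding when a move is impossible. It has curvature at least $1/5$ in the metric $|2^x-2^y|$, but needs order $m$ steps to mix from $m$.

### 4.3 Sharpness

Theorem 4.2 has the right dependence on both the size and the degree, even among expanders.

**Theorem 4.4.** Let $d+1\ge8$ be a power of two. For infinitely many $n$, there is a $d$-regular graph on $n$ vertices with
$$1-\lambda\ge\frac1{16}\qquad\text{and}\qquad\kappa^*\ge\frac{\log(d+1)}{48\log n}.$$

The construction, in Appendix A.1.5, adds cliques to a tower of Ramanujan lifts in the manner of a lamplighter graph.

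## 5 Short Cycles and Over-smoothing

Every vertex of the graphs in Theorem 4.4 lies in many triangles. At the other extreme, suppose that all cycle terms of AFRC vanish up to some order. Smoothing can then be exponentially slow in that order, for all pairs of nodes and at a much smaller width.

**Theorem 5.1.** Let $G$ be $d$-regular with $d\ge3$, and suppose it has no cycle of length at most $2R+2$, where $R\ge1$ is an integer. Put $\varepsilon=4(d-1)^{-R/2}$. Then $\kappa^*\le\varepsilon$. If $\varepsilon<1$, there is a non-expansive network with the maximum norm and width at most $17d^{2R+4}\log n$ such that
$$|\mathbf X_u^k-\mathbf X_v^k|\ge\tfrac14(1-\varepsilon)^k\qquad\text{for all }u\ne v\text{ and all }k.$$

For the proof, see Appendix A.1.6. The theorem applies to the Ramanujan graphs of Lubotzky, Phillips and Sarnak (1988), which combine large girth with asymptotically optimal spectral expansion. For random regular graphs, which are also expanders (Friedman, 2008), we determine the exact exponent.

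**Theorem 5.2.** Fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph on $n$ vertices. With high probability,
$$\kappa^*=n^{-1/2+o(1)}.$$
Moreover, for every fixed $\alpha>0$, with high probability $S_k=1-o(1)$ for all $k\le n^{1/2-\alpha}$, and $S_k=o(1)$ for all $k\ge n^{1/2+\alpha}$.

The proof is in Appendix A.1.7. On these graphs the aggregation walk mixes in $O(\log n)$ steps, while over-smoothing becomes unavoidable only at depth about $\sqrt n$.

## 6 Discussion

The spectral and the curvature accounts of over-smoothing are both exact, for different classes of networks. The gap $1-\lambda$ is the rate forced by Euclidean Lipschitz bounds, and $\kappa^*$ is the rate forced by Lipschitz bounds in an unspecified norm. On large bounded-degree expanders the two always differ by a factor of at least order $\log n$, and on random regular graphs by $n^{1/2+o(1)}$. The trade-off between the spectral gap and over-smoothing therefore depends on the geometry of the feature space. In the norm-free model, a graph with a large gap and no short cycles has no bottlenecks and admits networks that smooth very slowly.

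Two questions remain open. We do not know whether (4.2) holds with constant one, which would give $n\le(d+1)^{1/\kappa^*}$ on regular graphs. We also do not know whether width $O(\log n)$ suffices for a rate $1-\varepsilon$ on all large bounded-degree graphs, as it does at large girth.

## 7 Limitations

Our lower bounds are statements about expressivity. The networks and their inputs are built for the given graph, and we do not claim that training finds them. They are non-expansive in the maximum norm, not in the Euclidean norm. We treat mean aggregation only, and we measure over-squashing through the spectral gap. The constants are not optimized, and the maximum-degree form of Theorem 4.2 is informative only for $n>(\Delta+1)^8$. We report no experiments.

## A Appendix

### A.1 Proofs of the Results in the Main Text

Lemmas 1–4 are stated and proved in Appendix A.2.

#### A.1.1 Theorem 3.1

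*Proof of (a).* The upper bound holds for $k=0$. If it holds for $k$, then for every coupling $\Gamma$ of $P(u,\cdot)$ and $P(v,\cdot)$,
$$|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}|\le\sum_{p,q}\Gamma(p,q)\,|\psi_k(\mathbf X_p^k)-\psi_k(\mathbf X_q^k)|\le\sum_{p,q}\Gamma(p,q)\rho_k(p,q).$$
Minimizing over $\Gamma$ gives the bound for $k+1$.

For equality, use Kantorovich duality. For each $k$ and each ordered pair $a\ne b$, choose a function $f^k_{ab}$ that is 1-Lipschitz for $\rho_k$ and satisfies $Pf^k_{ab}(a)-Pf^k_{ab}(b)=\rho_{k+1}(a,b)$. Put $f^k_{aa}=\rho_k(a,\cdot)$, and define
$$\mathbf X_u^k=(f^k_{ab}(u))_{a,b\in V},\qquad \mathbf Y^k_u=\sum_pP(u,p)\mathbf X^k_p .$$
Then $|\mathbf X_u^k-\mathbf X_v^k|_\infty=\rho_k(u,v)$, and
$$|\mathbf Y^k_u-\mathbf Y^k_v|_\infty\ge\rho_{k+1}(u,v)=|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}|_\infty .$$
Lemma 2 provides a piecewise linear 1-Lipschitz map $\phi_k$ with $\phi_k(\mathbf Y_u^k)=\mathbf X_u^{k+1}$.

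*Proof of (b).* By (a), $S_k=\max\rho_k$. Applying $T^l$ to $\rho_k\le S_k\rho_0$ gives $S_{k+l}\le S_kS_l$. Hence $r_*=\lim S_k^{1/k}$ exists and equals $\inf_kS_k^{1/k}$. It remains to show that $r_*=1-\kappa^*$.

Any metric $\rho$ can be scaled so that $\rho\ge\rho_0$. Then $\rho_k\le T^k\rho\le(1-\kappa_\rho)^k\rho$. This proves $r_*\le1-\kappa^*$.

Conversely, let $r>r_*$ and choose $K$ with $S_K<r^K$. For $\epsilon>0$, define $\sigma_0=\rho_0$ and $\sigma_{k+1}=T\sigma_k+\epsilon\sigma_k$. These are metrics. By continuity, $\sigma_K\le r^K\sigma_0$ if $\epsilon$ is small enough. The function $c=\min_{0\le k<K}r^{-k}\sigma_k$ then satisfies
$$Tc\le\min_{0\le k<K}r^{-k}\sigma_{k+1}=r\min_{1\le k\le K}r^{-k}\sigma_k\le rc.$$
Let $\rho$ be the shortest-path metric of the complete graph on $V$ with the positive weights $c$. It is the largest pseudometric below $c$. Since $T\rho/r$ is a pseudometric and $T\rho/r\le Tc/r\le c$, we get $T\rho\le r\rho$. Thus $\kappa^*\ge1-r$. $\square$

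#### A.1.2 Proposition 3.2

*Proof.* For an edge $(u,v)$, the sets $\tilde{\mathcal N}_u$ and $\tilde{\mathcal N}_v$ share $\triangle+2$ vertices. The other $d-1-\triangle$ vertices on each side can be matched at distance at most three. Therefore
$$(T\operatorname{dist})(u,v)\le\frac{3(d-1-\triangle)}{d+1}=1-\frac{\mathcal{AF}_3(u,v)}{d+1}.$$
Summing along shortest paths gives the lower bound.

For the upper bound, note that $T\rho_0(u,v)=1-|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_v|/(d+1)$. If $u,v$ are adjacent, the intersection has size $\triangle(u,v)+2$. If they are distinct and non-adjacent with a common neighbor $w$, it has size at most $\square(u,w)+1$. Both numbers are at most
$$\max_e\big(2+\tfrac32\triangle(e)+\square(e)\big)=d+\tfrac12\max_e\mathcal{AF}_4(e).$$Now apply Lemma 1 with $c=\rho_0$. $\square$

#### A.1.3 Theorem 4.1

*Proof.* Write $U=U_0$, $U'=U_t$ and $\delta=(1-\kappa)^t$. By reversibility, the pair $(U,U')$ is exchangeable. Iterating optimal couplings shows that, for all $x,y$, there is a coupling $\Gamma_{xy}$ of $P^t(x,\cdot)$ and $P^t(y,\cdot)$ with
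$$\sum_{p,q}\Gamma_{xy}(p,q)\rho(p,q)\le\delta\rho(x,y).\tag{A.1}$$

*Step 1: noisy observations.* For $\beta\ge0$, define the channel
$$K_\beta(x,z)=\frac{\pi(z)e^{-\beta\rho(x,z)}}{\sum_w\pi(w)e^{-\beta\rho(x,w)}}.$$
This is the Gibbs channel of rate–distortion theory, also known as the exponential mechanism (McSherry and Talwar, 2007).

Let $J(\mu,\nu)={\rm KL}(\mu\|\nu)+{\rm KL}(\nu\|\mu)$. This divergence is jointly convex and additive over product measures. The normalizing constants cancel in $J$, so
$$J\big(K_\beta(x,\cdot),K_\beta(y,\cdot)\big)=\beta\sum_z\big(K_\beta(x,z)-K_\beta(y,z)\big)\big(\rho(y,z)-\rho(x,z)\big)\le2\beta\rho(x,y).\tag{A.2}$$

Let $D(\beta)=\sum_{x,z}\pi(x)K_\beta(x,z)\rho(x,z)$ be the mean error of the channel. It is the derivative of the concave function
$$F(\beta)=-\sum_x\pi(x)\log\sum_z\pi(z)e^{-\beta\rho(x,z)},$$
which satisfies $F(0)=0$ and $F(\infty)=H(\pi)$. Hence $D$ is non-increasing and $\int_0^\infty D=H(\pi)$.

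Fix $\beta_0>0$ and put $\beta_j=3^j\beta_0$. The integral of $D$ over $[\beta_j/3,\beta_j]$ is at least $\frac23\beta_jD(\beta_j)$. Therefore
$$\sum_{j\ge0}\beta_jD(\beta_j)\le\tfrac32H(\pi).\tag{A.3}$$

Given $(U,U')$, draw $Z_j\sim K_{\beta_j}(U,\cdot)$ and $Z_j'\sim K_{\beta_j}(U',\cdot)$ for $j\ge0$, all independently. We write $Z_{\le j}=(Z_0,\dots,Z_j)$ and $Z_{<j}=Z_{\le j-1}$.

*Step 2: observations of one state say little about the other.* We claim that for all $i,j\ge0$,
$$I(U;Z'_{\le j}\mid Z_{\le i})\le3\delta\,\beta_jD(\beta_i).\tag{A.4}$$

Let $\nu_x$ be the law of $Z'_{\le j}$ given $U=x$, that is,
$$\nu_x=\sum_pP^t(x,p)\bigotimes_{l\le j}K_{\beta_l}(p,\cdot).$$
We apply joint convexity with the coupling $\Gamma_{xy}$, followed by (A.2) and (A.1). Since $\sum_{l\le j}\beta_l\le\frac32\beta_j$, this gives
$$J(\nu_x,\nu_y)\le3\beta_j\delta\,\rho(x,y).$$

Let $U^*$ be a conditionally independent copy of $U$ given $Z_{\le i}$. The variables $Z_{\le i}$ and $Z'_{\le j}$ are conditionally independent given $U$. By convexity of relative entropy and exchangeability of $(U,U^*)$,
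$$\begin{aligned}
I(U;Z'_{\le j}\mid Z_{\le i})&=\mathbb E\,{\rm KL}\big(\nu_U\,\big\|\,\mathbb E[\nu_{U^*}\mid Z_{\le i}]\big)\\
&\le\mathbb E\,{\rm KL}(\nu_U\|\nu_{U^*})=\tfrac12\,\mathbb E\,J(\nu_U,\nu_{U^*})\le\tfrac32\beta_j\delta\,\mathbb E\rho(U,U^*).
\end{aligned}$$
The pairs $(U,Z_i)$ and $(U^*,Z_i)$ have the same law. The triangle inequality through $Z_i$ therefore gives $\mathbb E\rho(U,U^*)\le2D(\beta_i)$, which proves (A.4).

The same argument without conditioning gives $I(U;Z_0')\le\frac32\beta_0\delta\max\rho$. By exchangeability of $(U,U')$, inequality (A.4) also holds with primed and unprimed variables interchanged.

*Step 3: telescoping over the scales.* We use an identity familiar from the analysis of interactive communication (Ahlswede and Csiszár, 1993). If $O$ is any collection of observations other than $Z_j'$, then $I(U;Z_j'\mid U',O)=0$. The chain rule gives
$$I(U;U'\mid O)=I(U;Z_j'\mid O)+I(U;U'\mid O,Z_j'),$$
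and symmetrically for $Z_j$. Revealing $Z_0',Z_0,Z_1',Z_1,\dots$ in this order, we obtain
$$I(U;U')=\sum_{j=0}^l\Big[I(U;Z_j'\mid Z_{<j},Z'_{<j})+I(U';Z_j\mid Z_{<j},Z'_{\le j})\Big]+I(U;U'\mid Z_{\le l},Z'_{\le l}).$$
The last term is at most $H(U\mid Z_l)$. It tends to zero as $l\to\infty$, because $\mathbb P(Z_l=U)\to1$.

By the chain rule and (A.4),
$$\begin{aligned}
I(U;Z_j'\mid Z_{<j},Z'_{<j})&\le I(U;Z'_{\le j}\mid Z_{\le j-1})\le9\delta\beta_{j-1}D(\beta_{j-1})&&(j\ge1),\\
I(U';Z_j\mid Z_{<j},Z'_{\le j})&\le I(U';Z_{\le j}\mid Z'_{\le j})\le3\delta\beta_jD(\beta_j)&&(j\ge0).
\end{aligned}$$
Summing these bounds and using (A.3) yields
$$I(U;U')\le\tfrac32\beta_0\delta\max\rho+18\,\delta H(\pi).$$
Letting $\beta_0\to0$ proves (4.1).

*Step 4: the entropy of one step.* Take $t=\lceil5/\kappa\rceil\le6/\kappa$. Since $18e^{-5}<1/7$, inequality (4.1) gives
$$\tfrac67H(\pi)\le H(\pi)-I(U_0;U_t)=H(U_t\mid U_0)\le H(U_1,\dots,U_t\mid U_0)=t\,H(U_1\mid U_0).$$
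This proves (4.2). $\square$

#### A.1.4 Theorem 4.2

*Proof.* Let $h=\sum_u\pi(u)\log(\deg(u)+1)$. For the aggregation walk, $H(U_1\mid U_0)=h$ and $H(\pi)=\log N-h$. Taking the supremum over metrics in (4.2) and using $\kappa^*\le1$ gives $\kappa^*\log N\le8h$.

The bound on the edge sum follows from Theorem 3.1, since the edge sum is at least the largest pairwise difference.

For the last claim, the spectral decomposition of $P$ gives $P^s(u,p)\le(1+N\lambda^s)\pi(p)\le2\pi(p)$. Coupling the first $s$ steps independently, we obtain
$$\rho_{k+s}(u,v)\le\sum_{p,q}P^s(u,p)P^s(v,q)\rho_k(p,q)\le4\sum_{p,q}\pi(p)\pi(q)\rho_k(p,q).$$
The maximum of the left side over $u,v$ is at least $(1-\kappa^*)^{k+s}$. $\square$

#### A.1.5 Theorem 4.4

*Proof.* Write $d+1=2q$ with $q=2^b\ge4$. Call a connected bipartite $q$-regular graph *Ramanujan* if its adjacency eigenvalues other than $\pm q$ have absolute value at most $2\sqrt{q-1}$. A *2-lift* doubles every vertex and replaces every edge by a perfect matching between the copies of its ends. Marcus, Spielman and Srivastava (2015) proved that every such Ramanujan graph has a Ramanujan 2-lift.

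*Construction.* Starting from $K_{q,q}$, take a Ramanujan graph $B$ on $\{1,\dots,m\}$, where $m=2q\cdot2^a$ for any integer $a\ge0$. Apply $bm$ further Ramanujan 2-lifts, and group the new bits into consecutive letters from $\Sigma=\{0,1\}^b$. This gives a Ramanujan graph $\hat B$ on $\{1,\dots,m\}\times\Sigma^m$.

For every edge $(i,i')$ of $B$, the vertex $(i,x)$ has exactly one neighbor of the form $(i',x')$. The first $j$ letters of $x'$ depend only on $i$, $i'$ and the first $j$ letters of $x$.

Obtain $G$ from $\hat B$ by joining $(i,x)$ to $(i,y)$ whenever $x$ and $y$ differ exactly in letter $i$. Then $G$ is simple and $d$-regular, with $n=mq^m$ vertices. Its aggregation matrix is
$$P=\tfrac1{2q}A_{\hat B}+\tfrac12\Pi,$$
where $A_{\hat B}$ is the adjacency matrix and $\Pi$ is the orthogonal projection that resamples letter $i$ at $(i,x)$. The non-trivial eigenvalues of $P$ therefore lie between $-\frac12$ and $\frac12+\frac{\sqrt{q-1}}q\le\frac{15}{16}$.

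The first coordinate of the walk is a Markov chain with matrix $Q=\frac12({\rm Id}+A_B/q)$. Its non-trivial eigenvalues lie in $[0,\frac{15}{16}]$, and so do those of $Q\otimes Q$.

*A killing estimate.* Let $M$ be $Q$ or $Q\otimes Q$. Let $\Pi_A$ be the coordinate projection onto a set $A$ that contains a fraction $1/m$ of the states, and let $\Pi_1$ be the projection onto constant functions. On the span of $\mathbf 1_A$ and $\mathbf 1_{A^c}$, the matrix $\Pi_1-\Pi_A$ has eigenvalues $\pm\sqrt{1-1/m}$. On the orthogonal complement it is negative semidefinite. Hence
$${\rm Id}-M+\tfrac12\Pi_A\succeq\tfrac1{16}({\rm Id}-\Pi_1+\Pi_A)\succeq\frac1{32m}\,{\rm Id}.\tag{A.5}$$

*The coupling.* A pair of distinct states is in stage $0$ if the first coordinates differ. It is in stage $j\ge1$ if the first coordinates agree and the words first differ in letter $j$. In stage $0$ the two walks move independently. Otherwise they either follow the same edge of $B$, or both resample the current letter with the same value. The stage never decreases, so the coupling matrix on distinct pairs is block triangular.

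Stage $0$ lasts until $Q\otimes Q$ hits the diagonal. The killed matrix is a principal submatrix of $Q\otimes Q-\frac12\Pi_A$, with $A$ the diagonal. Stage $j$ ends at the latest when letter $j$ is resampled. The corresponding killed matrix is $Q-\frac12\Pi_{\{j\}}$.

Both killed matrices are symmetric with non-negative entries. By (A.5), their spectral radii are at most $1-1/(32m)$. The same bound therefore holds for every diagonal block, and so for the coupling matrix on distinct pairs. Since $\rho_k$ is at most the probability that this coupling has not met, Theorem 3.1 gives $\kappa^*\ge1/(32m)$.

Finally, $\log n\ge m\log q\ge\frac23m\log(d+1)$. $\square$

#### A.1.6 Theorem 5.1

*Proof.* Let $z=(d-1)^{-1/2}$, so that $1-z>1/4$. Define
$$\rho(u,v)=1-z^{\min\{\operatorname{dist}(u,v),R\}}.$$
This is a concave non-decreasing function of the hop distance that vanishes only at zero. Hence it is a metric, and its values are at most $a=1-z^R$.

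*The metric barely contracts.* Let $\ell=\operatorname{dist}(u,v)\ge1$. If $\ell\ge R+2$, then $T\rho(u,v)=\rho(u,v)$.

Otherwise, apply Lemma 3 to a shortest path from $u$ to $v$. One step of any coupling produces a pair $(u',v')$, joined by a non-backtracking walk of length $\ell'\le R+3$, with $\mathbb Ez^{\ell'}\le z^\ell$. If $\operatorname{dist}(u',v')<\min\{\ell',R\}$, then the union of this walk and a shortest path would contain a cycle of length at most $2R+2$. Therefore $\rho(u',v')\ge1-z^{\ell'}-z^R$, and
$$T\rho(u,v)\ge\rho(u,v)-z^R\ge(1-\varepsilon)\rho(u,v).$$
Lemma 1 gives $\kappa^*\le\varepsilon$.

*Local potentials.* A *bump at $u$* is a non-negative function that is 1-Lipschitz for $\rho$ and vanishes at hop distance greater than $R$ from $u$. We use three kinds.

1. The bump $a-\rho(u,\cdot)$. Its values at $u$ and $v$ differ by $\rho(u,v)$, for every $v$.
2. The bump $f=a-\min_{p\in\tilde{\mathcal N}_u}\rho(p,\cdot)$. It satisfies $Pf(u)-Pf(v)=a=T\rho(u,v)$ whenever $\operatorname{dist}(u,v)\ge R+2$.
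3. One bump for each $v$ with $1\le\operatorname{dist}(u,v)\le R+1$. Take an optimal Kantorovich potential $g$ for $(u,v)$, shifted to have values in $[0,a]$. Put $f=\max_{p\in\tilde{\mathcal N}_u}(g(p)-\rho(p,\cdot))_+$. Then $f=g$ on $\tilde{\mathcal N}_u$ and $f\le g$ everywhere, so $Pf(u)-Pf(v)\ge T\rho(u,v)$.

A ball of radius $R+1$ has at most $d^{R+2}/2$ vertices. Hence each vertex carries at most $d^{R+2}$ bumps. For any pair $u,v$, at most $M=2d^{2R+4}$ bumps are non-zero somewhere on $\tilde{\mathcal N}_u\cup\tilde{\mathcal N}_v$.

*Packing the bumps into few coordinates.* Form a coordinate by selecting every bump independently with probability $1/M$ and taking the pointwise maximum. If no bump is selected, take zero. The result is 1-Lipschitz for $\rho$.

Each ordered pair $u\ne v$ has two designated bumps: the first kind at $u$, and the appropriate one of the other two kinds. A coordinate agrees with a given designated bump on $\tilde{\mathcal N}_u\cup\tilde{\mathcal N}_v$ with probability at least $M^{-1}(1-1/M)^{M-1}\ge1/(eM)$.

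Take $\lceil eM\log(2n^2)\rceil\le17d^{2R+4}\log n$ independent coordinates. By a union bound, with positive probability all $2n(n-1)$ requirements are met. We obtain features $\mathbf X_u$, with neighborhood means $\mathbf Y_u$, such that
$$|\mathbf X_u-\mathbf X_v|_\infty=\rho(u,v),\qquad|\mathbf Y_u-\mathbf Y_v|_\infty\ge(1-\varepsilon)\rho(u,v).$$
By Lemma 2, the sequence $\mathbf X^k=(1-\varepsilon)^k\mathbf X$ is computed by a non-expansive network. The claim follows because $\rho(u,v)>1/4$ for $u\ne v$. $\square$

#### A.1.7 Theorem 5.2

*Proof. Slow smoothing.* Fix $\epsilon\in(0,1)$ and put
$$L=\lfloor(1-\epsilon)\log_{d-1}n\rfloor-2,\qquad z=(d-1)^{-(1-\epsilon)/2}.$$
The constant $\theta=\theta(z)$ of Lemma 3 is then smaller than one. Let $w_\ell(u,v)$ count the non-backtracking walks of length $\ell$ from $u$ to $v$, and define
$$h(u,v)=\sum_{\ell=0}^Lw_\ell(u,v)z^\ell .$$

Let $u\ne v$, and let $(u',v')$ be one step of any coupling. In the bijection of Lemma 3, a walk of length at most $L$ between $u'$ and $v'$ comes from a walk of length between $1$ and $L+2$. Therefore
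$$\mathbb E\,h(u',v')\le\theta h(u,v)+\eta,\qquad \eta=z^L\max_{x,y}\big(w_{L+1}(x,y)+w_{L+2}(x,y)\big).$$
By Lemma 4, with high probability $\eta\le n^{-(1-\epsilon)^2/2+o(1)}$. In particular $\theta\le1-\eta$ for large $n$, so
$$\mathbb E[1-h(u',v')]\ge(1-\eta)(1-h(u,v)).$$

The function $c=(1-h)_+$ vanishes on the diagonal, because $w_0(u,u)=1$. By the last display, it satisfies $Tc\ge(1-\eta)c$. It is not identically zero, because a ball of radius $L$ has only $O(n^{1-\epsilon})$ vertices. Lemma 1 gives $\kappa^*\le\eta$.

Since $\epsilon$ was arbitrary, $\kappa^*\le n^{-1/2+o(1)}$. Theorem 3.1(b) then gives $S_k=1-o(1)$ for $k\le n^{1/2-\alpha}$.

*Eventual smoothing.* With high probability $G$ is connected and has diameter $D=(1+o(1))\log_{d-1}n$ (Bollobás and Fernandez de la Vega, 1982). Let $K=\lceil D/2\rceil$, and call $\lceil\operatorname{dist}(u,v)/2\rceil$ the *level* of a pair.

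We couple $P(u,\cdot)$ and $P(v,\cdot)$ through a bijection from $\tilde{\mathcal N}_u$ to $\tilde{\mathcal N}_v$. If $u,v$ are adjacent, pair $u$ with $u$ and $v$ with $v$. Otherwise, pair $u$ with $v$, and pair the two steps toward each other along a shortest path. Complete the bijection arbitrarily. Of the $d+1$ outcomes, one lowers the level by one, another does not raise it, and the remaining $d-1$ raise it by at most one.

Define $a_{K+1}=0$ and $a_i=(d-1)a_{i+1}+1$ for $1\le i\le K$. For a pair of level $i$, put $c=a_1+\dots+a_i$. Then $c\ge\rho_0$ and $C:=\max c\le4(d-1)^{D/2}=n^{1/2+o(1)}$. At every level $i\ge1$,
$$Tc\le c-\frac{a_i-(d-1)a_{i+1}}{d+1}=c-\frac1{d+1}\le\Big(1-\frac1{(d+1)C}\Big)c .$$
Hence $S_k\le C\big(1-\frac1{(d+1)C}\big)^k$. This gives $\kappa^*\ge n^{-1/2-o(1)}$, and $S_k=o(1)$ for $k\ge n^{1/2+\alpha}$. $\square$

### A.2 Auxiliary Results

**Lemma 1.** Let $c\ge0$ vanish on the diagonal but not everywhere. If $Tc\ge rc$, then $\kappa^*\le1-r$.

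*Proof.* We may assume $r>0$, and scale $c$ so that $c\le\rho_0$. Then $\rho_k\ge T^kc\ge r^kc$, and Theorem 3.1(b) applies. $\square$

**Lemma 2 (McShane extension).** Suppose that $|\mathbf X_u-\mathbf X_v|_\infty\le|\mathbf Y_u-\mathbf Y_v|_\infty$ for all $u,v\in V$. Then there is a piecewise linear map $\phi$, 1-Lipschitz in the maximum norm, with $\phi(\mathbf Y_u)=\mathbf X_u$ for all $u$.

*Proof.* Take $\phi(y)_i=\min_u\big((\mathbf X_u)_i+|y-\mathbf Y_u|_\infty\big)$. $\square$

**Lemma 3.** Let $G$ be $d$-regular, let $u\ne v$, and draw $(u',v')$ from any coupling of $P(u,\cdot)$ and $P(v,\cdot)$. Extending a walk at both ends and erasing backtracks is a bijection from the non-backtracking walks between $u$ and $v$ to those between $u'$ and $v'$. If a fixed walk of length $\ell$ is mapped to one of length $\ell'$, then $|\ell'-\ell|\le2$. For $0<z<1$,
$$\mathbb Ez^{\ell'}\le\theta(z)z^\ell,\qquad\theta(z)=\frac{z^{-2}+1+(d-1)z^2}{d+1}.$$
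Here $\theta(z)=1$ for $z^2=1/(d-1)$, and $\theta(z)<1$ for $1/(d-1)<z^2<1$.

*Proof.* The map is inverted by undoing the two steps. Let $\xi=-1$ if $u'$ is the second vertex of the walk, $\xi=0$ if $u'=u$, and $\xi=1$ otherwise. Define $\zeta$ in the same way at the other end. Each of them takes the values $-1,0,1$ with probabilities $\frac1{d+1},\frac1{d+1},\frac{d-1}{d+1}$.

Lifting the walk to the $d$-regular tree shows that $\ell'=|\ell+\xi+\zeta|$. Therefore
$$z^{\ell'}\le z^{\ell+\xi+\zeta}\le\tfrac12z^\ell(z^{2\xi}+z^{2\zeta}),$$
and we take expectations. The last claim follows from $(d+1)z^2(\theta-1)=(1-z^2)(1-(d-1)z^2)$. $\square$

**Lemma 4.** Fix $d\ge3$ and $\epsilon\in(0,1)$. With high probability, a random $d$-regular graph satisfies $w_\ell(u,v)=O(\log^3n)$ for all $u,v$ and all $1\le\ell\le(1-\epsilon)\log_{d-1}n$.

*Proof.* The *rank* of a connected graph with $e$ edges and $\nu$ vertices is $e-\nu+1$. We first show the following.

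$(*)$ For a fixed integer $j\ge2$ and fixed $a<j-1$, with high probability no connected subgraph of rank at least $j$ has at most $a\log_{d-1}n$ edges.

Such a subgraph contains a connected subgraph of rank exactly $j$ and minimum degree at least two. This is a subdivision of one of boundedly many multigraphs with at most $3(j-1)$ edges. Hence there are $O(\log^{3j}n)$ isomorphism types to consider. In the configuration model, the expected number of copies of one type is at most
$$\frac{n^\nu d^\nu(d-1)^{2e-\nu}}{\prod_{i=1}^e(nd-2i+1)}\le(1+o(1))\,n^{1-j}(d-1)^e\le(1+o(1))\,n^{1-j+a}.$$
For fixed $d$, the configuration model is simple with probability bounded away from zero, and it is uniform conditioned on being simple (Wormald, 1999). This proves $(*)$.

Assume now that the conclusion of $(*)$ holds for $j=\lceil2/\epsilon\rceil$ with $a=(j+1)(1-\epsilon)$, and for rank two with $a=0.9$. Fix $u,v,\ell$. Build the union $F$ of the non-backtracking walks of length $\ell$ from $u$ to $v$ by repeatedly adding a walk that contains a new edge.

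Each walk after the first raises the rank. Otherwise it would only attach trees to the current graph, and it would have to backtrack at a new leaf. By $(*)$, at most $j$ walks are added. Hence $F$ has at most $j\ell+1$ vertices.

Next, let $s\le0.3\log_{d-1}n$. Any two vertices are joined by at most two non-backtracking walks of length $s$. Indeed, by $(*)$ three such walks would lie in a connected graph of rank at most one. In such a graph, a non-backtracking walk is determined by its endpoints, its length and its direction around the cycle.

Finally, cut each walk of length $\ell$ into four pieces of prescribed lengths, each at most $0.3\log_{d-1}n$. The three cut points lie in $F$, so $w_\ell(u,v)\le16(j\ell+1)^3$. $\square$
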